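# When Does Adam Auto-Tune? A Criterion and a Sharp Law for Basis Misalignment

Claude

*Autonomous unpublished manuscript*

## Abstract

With population gradients, Adam-style scaling can adapt to curvature that it never measures. Liu et al. (2025) call this *auto-tuning*, and give a regression problem on which it beats diagonal Gauss-Newton (GN) in a misaligned basis. We determine when auto-tuning occurs. Let $H$ be the $d\times d$ Hessian in the working basis, $D$ its diagonal, and $K=\|H^{-1}D\|_\infty$. Under the best non-increasing schedule, Adam-style scaling needs between $K/2$ and $O_d(K^{d-1})$ steps per $e$-fold reduction of the error, and both exponents are attained. Diagonal GN is governed by the spectral radius of the same matrix. Hence Adam-style scaling is never more than $O(d)$ times faster than GN, while it can be arbitrarily slower in two dimensions. For condition number $\kappa$ and a basis at angle $\alpha$ from the eigenbasis, the worst-case costs are $\Theta(1+\sqrt d\,\kappa\alpha)$ for Adam-style scaling and $\Theta(1+\kappa\alpha^2)$ for damped GN. In this sense it is Adam that needs the more accurate basis.

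## 1 Introduction

Many optimizers rotate the gradient into a chosen basis and then rescale each coordinate. Liu et al. (2025) separate these two choices. They compare **Adam-style** scaling, which uses gradient magnitudes, with **GN-style** scaling, which uses a power of the diagonal of the curvature matrix. Their main example for a misaligned basis has covariance $\mathbf 1\mathbf 1^\top\oplus I$. There the diagonal carries no information and GN loses a factor of order $d$. Adam-style scaling finds a suitable step size for each block through its own oscillations.

The example suggests that gradient statistics protect an optimizer from errors in its basis. This would matter for methods such as SOAP (Vyas et al., 2024), whose basis is only an estimate. However, the two blocks in the example do not interact, and a small rotation makes them interact. We therefore ask: *in which bases does Adam auto-tune, and how much misalignment does the effect survive?*

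The oscillations that produce auto-tuning also limit it. Under a rotation by $\alpha$, a stiff direction with curvature $\kappa$ adds only about $\kappa\alpha^2$ to the diagonal entry of a flat coordinate. Its oscillation, of size $\eta$, adds about $\kappa\alpha\eta$ to that coordinate's gradient. GN normalizes by the first quantity and Adam by the second. Table 1 summarizes the results.

**Table 1.** Cost per $e$-fold reduction of the error on quadratics (defined in §2). In the last column, GN uses tuned damping.

| Scaling | For fixed $d$, cost is bounded iff (§3) | Worst case at angle $\alpha$ (§4) |
|---|---|---|
| Adam-style | the *norm* of $H^{-1}D$ is bounded | $\Theta(1+\sqrt d\,\kappa\alpha)$ |
| $\mathrm{GN}^{-1}$ | the *spectral radius* of $H^{-1}D$ is bounded | $\Theta(1+\kappa\alpha^2)$ |
| $\mathrm{GN}^{-1/2}$ | | $\Theta(\sqrt\kappa+\kappa\alpha)$ |

Our contributions are as follows.

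- **A criterion for auto-tuning (§3.1).** For every positive definite $H$, the cost of Adam-style scaling lies between $K/2$ and $O_d(K^{d-1})$. Neither exponent can be improved. For a class containing all tridiagonal matrices, we determine the cost within a factor of four.
- **A one-sided comparison (§3.2).** A factor of order $d$ is the largest advantage that Adam-style scaling can have over $\mathrm{GN}^{-1}$. There is no bound in the other direction.
- **A sharp misalignment law (§4).** We prove upper and lower bounds that match simultaneously in $d$, $\kappa$ and $\alpha$. As a special case, the worst-case cost of sign descent on quadratics is $\Theta(\sqrt d\,\kappa)$, where smoothness-based analyses give $O(d\kappa)$.

### 1.1 Related work

**Upper bounds for sign descent and Adam.** Sign descent is usually analyzed through the smoothness constant $\|H\|_{\infty\to1}$, which Balles et al. (2020) relate to axis alignment. This constant is at least $\operatorname{Tr}H$, so it does not detect auto-tuning even for diagonal $H$. Leplat et al. (2025) obtain linear rates from a sum of coordinate-wise smoothness constants. Das et al. (2024) bound the complexity of a variant of RMSProp using the Jacobi-scaled condition number and the spread of the diagonal. Anikin et al. (2026) give criteria for a geometrically shrinking box, steered by gradient signs, to locate the minimizer. Our Proposition 3(a) also uses a shrinking box, while Theorems 1 and 5 apply to all positive definite matrices.

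**Lower bounds.** The closest result is due to Ma et al. (2026). Using a particular two-dimensional quadratic, they show that sign descent can need $\Omega(\kappa)$ steps under any non-increasing schedule. We use their idea of choosing the initialization against the schedule. Theorem 2 gives a bound for every matrix, includes the factor $\log(1/\epsilon)$, and yields the optimal dependence on dimension and angle.

**Tools.** With a constant step, sign descent stays on a lattice, a point emphasized by Gonon et al. (2026). Our proof of Theorem 5 combines this conservation law with the two-step energy used to prove period two in symmetric threshold networks (Goles and Olivos, 1980; Goles et al., 1985). Van der Sluis (1969) showed that Jacobi scaling is within a factor $d$ of every *fixed* diagonal scaling. Corollary 4 is an analogue for Adam's iterate-dependent scaling.

## 2 Preliminaries

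Consider linear regression in dimension $d\ge2$, with input covariance $\Sigma_x\succ0$ and a fixed orthonormal basis $U$. Write
$$H=U^\top\Sigma_xU,\qquad \Delta=U^\top(\theta-\theta^*).$$
The loss is $\frac12\Delta^\top H\Delta$. Let $D$ be the diagonal part of $H$, with entries $D_i$, and let $F=H-D$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

**Adam-style scaling.** With population gradients, the Adam-style update of Liu et al. is sign descent:
$$\Delta_{t+1}=\Delta_t-\eta_ts_t,\qquad s_t=\operatorname{sign}(H\Delta_t).\tag{1}$$
Our results allow any choice of $\operatorname{sign}(0)$ in $\{-1,0,1\}$.

Let $T(H,\epsilon)$ be the least $T$ for which some schedule $\frac12\ge\eta_0\ge\dots\ge\eta_{T-1}>0$ achieves $\|\Delta_T\|_\infty\le\epsilon$ from every $\|\Delta_0\|_\infty\le1$. The schedule may depend on $H$ and $\epsilon$. Liu et al. also assume non-increasing steps in their lower bound for GN. We define the cost of Adam-style scaling as
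$$\tau(H)=\limsup_{\epsilon\to0}\frac{T(H,\epsilon)}{\ln(1/\epsilon)}.$$
Measuring the final error in another norm does not change $\tau$. We say that Adam *auto-tunes* on a family of problems if $\tau$ is bounded on that family.

**GN-style scaling.** The update of $\mathrm{GN}^{p}$ is $\Delta_{t+1}=\Delta_t-\eta(D+\beta I)^pH\Delta_t$, with damping $\beta\ge0$. We measure its cost by the ratio $c$ of the extreme eigenvalues of $(D+\beta I)^pH$. The best constant step contracts the error by $(c-1)/(c+1)$ in the $H$-norm. We write $\kappa_{\rm GN}(H)$ for the cost at $p=-1$ and $\beta=0$. Since $D^{-1}H$ has positive eigenvalues and trace $d$,
$$\rho(H^{-1}D)\le\kappa_{\rm GN}(H)\le d\,\rho(H^{-1}D),\tag{2}$$
where $\rho$ denotes the spectral radius.

## 3 Auto-tuning in an arbitrary basis

This section characterizes auto-tuning and then compares the two scalings. Proofs are in Appendix A.

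### 3.1 When does Adam auto-tune?

Define
$$K(H)=\|H^{-1}D\|_\infty=\max\{\|x\|_\infty:\ |(Hx)_i|\le D_i\text{ for all }i\}.$$
This measures how far a point can be from the optimum when each coordinate is within one unit of its own one-dimensional minimizer. We always have $K\ge1$, with equality in the eigenbasis.

**Theorem 1.** *For every positive definite $H$,*
$$\tfrac12K(H)\ \le\ \tau(H)\ \le\ 8(21d^2)^d\,K(H)^{d-1}.$$
*In particular, in any fixed dimension, Adam auto-tunes on a family if and only if $K$ is bounded on it.*

The upper bound does not involve the condition number of $H$. The difficulty is that stiff coordinates oscillate and dominate the loss, so the loss says little about the flat coordinates. We use one Schur complement for each coordinate, and pass time-averaged bounds from stiffer coordinates to flatter ones.

The lower bound follows from a finer statement. Call $s\in\{\pm1\}^d$ an *oscillation pattern* if $s_i(Hs)_i>0$ for all $i$, and set
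$$\chi(H)=\max_{s\text{ an oscillation pattern}}\|H^{-1}\operatorname{diag}(Hs)\|_\infty .$$

**Theorem 2.** *Oscillation patterns exist, and $\chi(H)\ge K(H)$. For every $\epsilon\in(0,\frac12)$,*
$$T(H,\epsilon)\ge\frac{\chi(H)}2\ln\frac1{2\epsilon}.$$

An oscillation of size $\eta$ along $s$ can hide an error of size $\chi\eta/2$ from all the gradient signs. The remaining steps must be long enough to remove that error, which limits how quickly they can decay.

Both ends of Theorem 1 occur.

**Proposition 3.**

*(a) Suppose that flipping the signs of some coordinates makes every off-diagonal entry of $H$ nonpositive. This holds for all $2\times2$ and all tridiagonal matrices. Then $\frac12K\le\tau\le2K$.*

*(b) For $r\ge1$, let $H_{ij}=2^{-|i-j|}r^{-(i+j)}$. Then $\frac23r\le K\le3r$ and $\kappa_{\rm GN}\le9$, but $\tau\ge\frac12(r/2)^{d-1}$.*

The matrix in (b) is the covariance of autoregressive features whose scales decay geometrically. Letting $r\to\infty$ shows that the exponent $d-1$ is optimal. Fixing $r=4$ shows that the restriction to fixed dimension in Theorem 1 is necessary.

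### 3.2 How much can either method gain?

**Corollary 4.** *Every positive definite $H$ satisfies $\kappa_{\rm GN}(H)\le2d\,\tau(H)$, and the factor $d$ is optimal up to a universal constant. Conversely, in every dimension $d\ge2$, $\tau$ is unbounded on the set $\{\kappa_{\rm GN}\le9\}$.*

Thus, in fixed dimension, $\mathrm{GN}^{-1}$ is fast on every family on which Adam auto-tunes. The example of Liu et al. has a singular covariance. The corollary shows that its order-$d$ separation can be reproduced with a positive definite covariance, and cannot be exceeded there.

## 4 Small rotations: Adam needs a more accurate basis than GN

We now fix the condition number and vary the basis. Proofs are in Appendix B. We first need an upper bound with the right dependence on the dimension. Let
$$\phi=\frac{\|F\|_2}{\lambda_{\min}(H)},\qquad \omega=\max_{\|s\|_\infty\le1}\frac{\|Fs\|_2}{\lambda_{\min}(H)}\le\sqrt d\,\phi .$$

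**Theorem 5.** *Let $M=1+51\min\{1,\phi\}(\sqrt d+\omega)$, and let $N\ge35M$ be an integer. Run (1) in epochs of $N$ steps, with step size $2^{-k}$ in epoch $k=1,2,\dots$. If $\|\Delta_0\|_\infty\le1$, then $\|\Delta_{kN}\|_\infty\le M2^{-k}$ for all $k$. Consequently*
$$\tau(H)\le52M=O(1+\sqrt d\,\phi).$$

The usual descent inequality pays $s^\top Hs$ at every step. In an oscillation, the next step recovers this amount. Our proof uses an energy that accounts for the cancellation exactly, which is the source of the saving from $d$ to $\sqrt d$.

Let $\mathcal H(d,\kappa,\alpha)$ be the set of matrices $Q\Lambda Q^\top$, where $\Lambda$ is diagonal with entries in $[1,\kappa]$, and $Q$ is orthogonal with $\|Q-I\|_2\le\alpha$.

**Theorem 6.** *Let $d\ge2$, $\kappa\ge2$ and $0\le\alpha\le1$. Up to universal constants, the worst-case costs over $\mathcal H(d,\kappa,\alpha)$ are*
$$\text{Adam-style: }1+\sqrt d\,\kappa\alpha,\qquad \mathrm{GN}^{-1}:\ 1+\kappa\alpha^2,\qquad \mathrm{GN}^{-1/2}:\ \sqrt\kappa+\kappa\alpha,$$
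*where GN uses its best damping. Without damping, $\kappa_{\rm GN}\le81(1+\kappa\alpha^2)^2$. With no restriction on the basis, the worst case of $\tau$ is $\Theta(\sqrt d\,\kappa)$.*

There are two implications. First, $\mathrm{GN}^{-1}$ has constant cost up to angle $\kappa^{-1/2}$, even without damping. Auto-tuning is guaranteed only up to angle $1/(\sqrt d\,\kappa)$, and at angle $\kappa^{-1/2}$ the cost of Adam-style scaling can be of order $\sqrt{d\kappa}$.

Second, once $\alpha\ge1/\sqrt{d\kappa}$, Adam-style scaling has no worst-case advantage over $\mathrm{GN}^{-1/2}$. Liu et al. show that single-sample noise removes this advantage. A small rotation removes it without any noise.

The initialization in Theorem 2 is chosen against the schedule. For halving schedules in two dimensions, the slowdown also holds from a random start.

**Proposition 7.** *Let $d=2$, and let $\Delta_0$ be uniform on $[-1,1]^2$. For any $\eta_0>0$ and integer $N\ge1$, the schedule $\eta_t=\eta_02^{-\lfloor t/N\rfloor}$ satisfies $\Pr(\Delta_t\to0)\le18N/K(H)$.*

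## 5 Discussion

On quadratics, the two scalings respond to different features of the matrix $H^{-1}D$. GN depends on its eigenvalues, which are unchanged when the features are rescaled. Adam-style scaling depends on its norm, which can be large when correlated features have very different scales. In the example of Liu et al., the directions with different curvatures lie in separate blocks, so one block's oscillation never reaches the other.

Our results concern the population Adam-style update, and we report no experiments. The lower bounds do not cover momentum, moving averages of squared gradients, line search or warm restarts. Each of these may suppress the oscillations, and it would be useful to know which of them restores the $\kappa^{-1/2}$ tolerance of GN. We also leave open whether $\chi(H)$ determines $\tau(H)$, for every $H$, up to a factor depending only on $d$.

## Appendix A Proofs for an arbitrary basis

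### A.1 Proof of Theorem 2: errors hidden by an oscillation

Let $s$ maximize $s^\top Hs$ over $\{\pm1\}^d$. Flipping $s_i$ changes this quantity by $-4(s_i(Hs)_i-D_i)$, so $s_i(Hs)_i\ge D_i$ for every $i$. Hence $s$ is an oscillation pattern and $\chi\ge K$.

From now on, let $s$ be a pattern attaining $\chi$. Choose $z$ with $\|z\|_\infty=1$ and $\|H^{-1}\operatorname{diag}(Hs)z\|_\infty=\chi$. Fix a schedule that achieves error $\epsilon$ in $T$ steps.

*Part 1: Constructing the trajectories.* Fix $n<T$. Set $a_{n+1}=\eta_n/2$ and $a_t=\eta_t-a_{t+1}$ for $t\le n$. Then $a_n=\eta_n/2$, and for $t<n$,
$$a_t=a_{t+2}+\eta_t-\eta_{t+1}\ge a_{t+2}.$$
So every $a_t$ is at least $\eta_n/2$, and $a_0\le\eta_0\le\frac12$.

Take $0<c<\frac12\min\{\eta_n,1/\chi\}$, and let $w=cH^{-1}\operatorname{diag}(Hs)z$. For $\sigma\in\{\pm1\}$, consider
$$\Delta_t=w+\sigma(-1)^ta_ts,\qquad 0\le t\le n+1 .$$
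Since $|(Hw)_i|<a_t|(Hs)_i|$, we have $\operatorname{sign}(H\Delta_t)=\sigma(-1)^ts$. The recursion for $a_t$ then shows that this is a trajectory of (1). It starts in the unit cube, because $\|\Delta_0\|_\infty\le c\chi+a_0\le1$. For at least one value of $\sigma$, we have $\|\Delta_{n+1}\|_\infty\ge\|w\|_\infty=c\chi$.

*Part 2: Bounding the decay of the schedule.* Let $R_n=\epsilon+\sum_{t=n}^{T-1}\eta_t$. Every trajectory from the unit cube satisfies $\|\Delta_n\|_\infty\le R_n$. Therefore $R_0\ge1$, and Part 1 gives
$$R_{n+1}\ge\tfrac12\min\{\chi\eta_n,1\}.$$
Whenever $R_{n+1}<\frac12$, it follows that $R_n=R_{n+1}+\eta_n\le(1+2/\chi)R_{n+1}$. Iterating backward from $R_T=\epsilon$ until the value first reaches $\frac12$, we obtain $\frac12\le(1+2/\chi)^T\epsilon\le e^{2T/\chi}\epsilon$. ∎

### A.2 Proof of Theorem 1: the criterion for auto-tuning

The lower bound follows from Theorem 2. For the upper bound, order the coordinates so that $D_1\ge\dots\ge D_d$, and put $B=H^{-1}$. The definition of $K$ and the symmetry of $B$ give
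$$\sum_j|B_{ij}|D_j\le K,\qquad D_i|B_{ij}|\le K.\tag{3}$$
Define $L_k=2d^2(1+20d^2K)^{k-1}$, so that
$$L_k=2d^2+20d^2K\sum_{i<k}L_i.\tag{4}$$
Let $M$ be the least multiple of $4$ greater than $24L_d$, and let $N=3M$. Use the schedule $\eta_t=\frac12(1+1/N)^{-t}$. The rescaled iterates $y_t=\Delta_t/\eta_t$ satisfy
$$y_{t+1}=(1+1/N)(y_t-s_t),\qquad\|y_0\|_\infty\le2.$$
We will show that $\|y_t\|_\infty<M$ for all $t$. This gives
$$\tau\le N+1\le76L_d\le8(21d^2)^dK^{d-1}.$$

Suppose instead that $T$ is the first time with $\|y_T\|_\infty\ge M$. Write $g_t=Hy_t$ and $u_t=D^{-1}g_t$.

*Part 1: One descent inequality for each coordinate.* Fix $k$. Let $I=\{1,\dots,k-1\}$, $J=\{k,\dots,d\}$ and $S=(B_{JJ})^{-1}$. The matrix $S$ is a Schur complement of $H$, so $0\prec S\preceq H_{JJ}$. Its entries are therefore at most $D_k$ in absolute value.

Set $\sigma=D_k$ if $k<d$. If $k=d$, then $S$ is a scalar and we set $\sigma=S$. In both cases $G=S/\sigma$ has entries in $[-1,1]$. Define
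$$h_t=Gy_{t,J},\qquad f_t=y_{t,J}^\top Gy_{t,J},\qquad e_t=d^2K\sum_{i<k}|u_{t,i}|.$$
The identity $y_J=B_{JI}g_I+B_{JJ}g_J$ gives $h=g_J/\sigma+GB_{JI}g_I$. By (3),
$$\|h_t-g_{t,J}/\sigma\|_1\le e_t.\tag{5}$$
Since $s_{t,J}^\top g_{t,J}=\|g_{t,J}\|_1$, it follows that $s_{t,J}^\top h_t\ge\|h_t\|_1-2e_t$. Hence
$$f_{t+1}\le(1+1/N)^2\big(f_t-2\|h_t\|_1+4e_t+d^2\big).$$
For $t<T$ we have $f_t\le M\|h_t\|_1$. Also $(1+1/N)^2\le1+1/M\le\frac54$. With $b_t=5e_t+2d^2$, we conclude that for $t<T$,
$$f_{t+1}\le f_t-\|h_t\|_1+b_t\le(1-1/M)f_t+b_t.\tag{6}$$

*Part 2: Passing averaged bounds down the coordinates.* Say that a nonnegative sequence indexed by $0\le t<T$ has *load at most $L$* if its sum over any $M$ or fewer consecutive indices is at most $LM$. We prove two claims by induction on $k$:

1. The sequence $\|h_t\|_1$ associated with $k$ has load at most $3L_k$.
2. If $k<d$, then $|u_{t,k}|$ has load at most $4L_k$.

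By the induction hypothesis and (4), $b_t$ has load at most $L_k$. Unroll the second inequality in (6), grouping the terms into blocks of length $M$. For $t\le T$ this gives
$$f_t\le4d^2+\frac{L_kM}{1-e^{-1}}\le2L_kM.$$
Now sum the first inequality in (6) over a window of length at most $M$. Since $f\ge0$, the sum of $\|h_t\|_1$ is at most $2L_kM+L_kM$, which proves the first claim. For $k<d$, (5) gives $|u_{t,k}|\le\|h_t\|_1+e_t$. Since $e_t\le b_t$, this proves the second.

*Part 3: From averages to every iterate.* For $k<d$, the identity $y_J=D_kB_{JJ}h$ and (3) give $|y_{t,k}|\le K\|h_t\|_1$. For $k=d$, we have $y_{t,d}=h_t$. As $KL_k\le L_d$ for $k<d$, every sequence $|y_{t,k}|$ has load at most $3L_d$.

Up to time $T$, each coordinate moves by at most $1+(M+1)/N\le2$ per step. Hence $T\ge M/4$. A coordinate with $|y_{T,k}|\ge M$ has magnitude at least $M/2$ at each of the preceding $M/4$ times. Therefore $M^2/8\le3L_dM$, which contradicts $M>24L_d$. ∎

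### A.3 Proof of Proposition 3: both exponents are attained

*(a)* Sign flips preserve $K$ and $\tau$, so assume that $P=I-D^{-1}H$ is entrywise nonnegative. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Thus $w=H^{-1}D\mathbf 1$ satisfies
$$w=\mathbf 1+Pw\ge\mathbf 1,\qquad\|w\|_\infty=K.$$
Use $\eta_t=\frac12(1-\frac1{2K})^t$. We claim that $|\Delta_{t,i}|\le2\eta_tw_i$ for all $t$ and $i$. This holds at $t=0$. If it holds at time $t$, then $|(P\Delta_t)_i|\le2\eta_t(w_i-1)$, and there are two cases.

- If $|\Delta_{t,i}|>2\eta_t(w_i-1)$, then $s_{t,i}=\operatorname{sign}(\Delta_{t,i})$. Hence $|\Delta_{t+1,i}|\le\max\{|\Delta_{t,i}|-\eta_t,\eta_t\}$.
- Otherwise, $|\Delta_{t+1,i}|\le2\eta_t(w_i-1)+\eta_t$.

In both cases $|\Delta_{t+1,i}|\le\eta_t(2w_i-1)\le2\eta_{t+1}w_i$. This proves the claim, and so $\tau\le2K$.

*(b)* The matrix $C=D^{-1/2}HD^{-1/2}$ has entries $2^{-|i-j|}$. Its inverse is tridiagonal, with off-diagonal entries $-\frac23$ and diagonal $(\frac43,\frac53,\dots,\frac53,\frac43)$. So $C\succ0$, and both $C$ and $C^{-1}$ have absolute row sums at most $3$. This gives $\kappa_{\rm GN}\le9$.

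Since $(H^{-1}D)_{ij}=r^{i-j}(C^{-1})_{ij}$, we have $\frac23r\le K\le3r$. All entries of $H$ are positive, so $\mathbf 1$ is an oscillation pattern, and
$$\chi\ge(H^{-1})_{dd}(H\mathbf 1)_d\ge H_{d1}/H_{dd}=(r/2)^{d-1}.$$
Theorem 2 completes the proof. ∎

### A.4 Proof of Corollary 4: comparing the two scalings

By (2) and Theorem 1, $\kappa_{\rm GN}\le dK\le2d\tau$. The converse statement is Proposition 3(b).

For optimality of the factor $d$, let $d\ge3$ and $L=d^{3/2}$, and take
$$H=\tfrac12(I_{d-2}+\mathbf 1\mathbf 1^\top)\ \oplus\ \begin{pmatrix}1&1-1/L\\1-1/L&1\end{pmatrix}.$$
Here $D=I$, and $H$ has eigenvalues $(d-1)/2$ and $1/L$. Thus $\kappa_{\rm GN}\ge(d-1)L/2$.

The two blocks evolve independently under (1). The first has $\phi\le d$, and the second has dimension two and $\phi\le L$. Theorem 5 applies to both with a common epoch length $O(L)$, so $\tau=O(L)$. ∎

## Appendix B Proofs for the misalignment law

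### B.1 Proof of Theorem 5: convergence under halving

Scale $H$ so that $\lambda_{\min}(H)=1$. Then $D_i\ge1$, and duality gives $\|Fx\|_1\le\omega\|x\|_2$ for all $x$. We measure iterates in units of the current step size.

Let $p(a)=\{a\}(1-\{a\})$, where $\{a\}$ is the fractional part. Define
$$V(x)=x^\top Hx-\|Hx\|_1+\sum_iD_i\,p(x_i).$$
The first two terms form the two-step energy. The last term is conserved by integer steps, and it cancels the energy stored in the oscillation of each coordinate. To make this precise, put
$$\psi(a)=a^2-|a|+p(a)=2\sum_{j\ge1}(|a|-j)_+,\qquad W(x)=\sum_iD_i\psi(x_i)+x^\top Fx .$$
Then $V-W=\|Dx\|_1-\|Hx\|_1$. For $|a|\ge1$ we also have $0\le p(a)\le|a|-1$. Hence
$$|V(x)-W(x)|\le\omega\|x\|_2,\qquad(|a|-1)_+^2\le\psi(a)\le(a^2-1)_+.\tag{7}$$

**Lemma 8.** *Let $x\in\mathbb R^d$ and $s=\operatorname{sign}(Hx)$.*

*(i) $V(x)\ge(\|x\|_2-\sqrt d)_+^2-3\omega\|x\|_2$.*

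*(ii) If $y=x-s$, then $\delta:=V(x)-V(y)\ge0$, and $V(y)\le4\omega\|y\|_2+2\|y\|_\infty\delta$.*

*(iii) If $y=2x-s$, then $V(y)\le4V(x)+18\omega\|x\|_2+2\omega\sqrt d$.*

*Proof.* (i) Let $c$ be the projection of $x$ onto $[-1,1]^d$, and let $e=x-c$. Then $\psi(x_i)\ge e_i^2$, and
$$x^\top Fx-e^\top Fe=c^\top F(x+e)\ge-2\omega\|x\|_2.$$
So $W(x)\ge e^\top He-2\omega\|x\|_2$. Now use $e^\top He\ge\|e\|_2^2\ge(\|x\|_2-\sqrt d)_+^2$ and (7).

(ii) The terms involving $p$ do not change. Moreover,
$$x^\top Hx-\|Hx\|_1=x^\top Hy=y^\top Hy+s^\top Hy.$$
Thus $\delta=\sum_i\delta_i$, where $\delta_i=|(Hy)_i|+s_i(Hy)_i\ge0$.

If $s_i(Hy)_i\ge0$, then $|(Hy)_i|\le\delta_i$. Otherwise, $|(Hy)_i|=s_i(Hs)_i-|(Hx)_i|\le|(Hs)_i|$. In both cases
$$|(Hy)_i|\le D_i+|(Fs)_i|+\delta_i.\tag{8}$$
Let $z_i=y_i+\operatorname{sign}(y_i)$ if $|y_i|>1$, and $z_i=0$ otherwise. Then
$$z_iy_i-|z_i|=(y_i^2-1)_+,\qquad\|z-y\|_\infty\le1,\qquad|z_i|\le2|y_i|.$$
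Using (7) and then (8),
$$\begin{aligned}W(y)&\le z^\top Hy-\sum_iD_i|z_i|+\omega\|y\|_2\\&\le\sum_i|z_i|\big(|(Fs)_i|+\delta_i\big)+\omega\|y\|_2\\&\le3\omega\|y\|_2+2\|y\|_\infty\delta .\end{aligned}$$
One more use of (7) gives the claim.

(iii) For $a\ge0$, the series for $\psi$ gives
$$\psi(2a-1)=4\sum_{j\in\{1,\frac32,2,\dots\}}(a-j)_+\le4\psi(a),\qquad\psi(2a+1)\le\psi(2a-1)+8a.$$
If $D_i|x_i|>|(Fx)_i|$, then $s_i=\operatorname{sign}(x_i)$ and the first bound applies. Otherwise we use $|y_i|\le2|x_i|+1$ and the second bound. In both cases
$$D_i\psi(y_i)\le4D_i\psi(x_i)+8|(Fx)_i|.$$
Also $y^\top Fy\le4x^\top Fx+4\omega\|x\|_2+\omega\sqrt d$. Therefore
$$W(y)\le4W(x)+12\omega\|x\|_2+\omega\sqrt d.$$
Apply (7) to both $x$ and $y$, using $\|y\|_2\le2\|x\|_2+\sqrt d$. ∎

We now prove the theorem. Let $R=\sqrt d+\omega$. For $a\ge0$,
$$V(x)\le a^2\omega R\quad\Longrightarrow\quad\|x\|_2\le(a+5)R.\tag{9}$$
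Indeed, if $\|x\|_2=vR$ with $v\ge1$, then (i) gives $(v-1)^2\le a^2+3v$, so $v\le a+5$.

We show by induction on $k$ that $x=2^k\Delta_{kN}$ satisfies
$$V(x)\le400\,\omega R,\qquad\|x\|_\infty\le M.\tag{10}$$
At $k=0$, (7) gives $V(x)\le2\omega\sqrt d$, so (10) holds. Now assume (10). In the units of the next epoch, the iterates start at $2x$ and take unit steps.

*Part 1: The Euclidean norm.* By (9), $\|x\|_2\le25R$. By (iii), the energy after the first step is at most $2052\,\omega R\le46^2\omega R$. By (ii), it does not increase during the rest of the epoch. So every iterate of the epoch, including $2x$, has Euclidean norm at most $51R$.

*Part 2: The maximum norm.* Suppose an iterate $y$ has $|y_i|>M-1=51\min\{1,\phi\}R$. By Part 1 this requires $\phi<1$. Then
$$D_i|y_i|>\phi\|y\|_2\ge|(Fy)_i|,$$
so coordinate $i$ steps toward zero. Consequently, each step replaces any $|y_i|$ by at most $\max\{|y_i|-1,M\}$. The maximum norm is therefore at most $2M$ throughout the epoch, and at most $M$ at its end.

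*Part 3: The energy.* Suppose the final energy exceeds $400\,\omega R$. By monotonicity, so does the energy after every step of the epoch. By (ii) and Parts 1 and 2, each of the last $N-1\ge34M$ steps then satisfies
$$4M\delta>(400-204)\,\omega R.$$
The total decrease exceeds $34\cdot49\,\omega R=1666\,\omega R$. The final energy is then below $386\,\omega R$, a contradiction. This proves (10).

Taking $N=\lceil35M\rceil$ gives $\tau\le N/\ln2\le52M$. Finally, $M\le1+102\sqrt d\,\phi$. ∎

### B.2 Proof of Theorem 6: dependence on the angle

*Part 1: Upper bound for Adam.* For $H\in\mathcal H(d,\kappa,\alpha)$, we have $\|H-\Lambda\|_2\le2\kappa\alpha$. Hence $\|D-\Lambda\|_2\le2\kappa\alpha$ and $\phi\le4\kappa\alpha$. In an arbitrary basis, $\phi\le\kappa$. Theorem 5 gives both upper bounds.

*Part 2: Upper bounds for GN.* Take $\beta=\kappa\alpha^2$. Since $\|\Lambda^{1/2}(Q^\top-I)x\|_2\le\sqrt\beta\|x\|_2$,
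$$H+\beta I\preceq3(\Lambda+\beta I),\qquad\Lambda+\beta I\preceq3(H+\beta I).$$
Taking diagonal parts gives the same inequalities with $D$ in place of $H$. As $H\succeq I$, we obtain
$$\tfrac19H\preceq D+\beta I\preceq9(1+\beta)H.\tag{11}$$
So damped $\mathrm{GN}^{-1}$ has cost at most $81(1+\beta)$. Since $D\preceq D+\beta I\preceq(1+\beta)D$, removing the damping loses at most another factor $1+\beta$.

The matrix square root is operator monotone, and $H/\sqrt\kappa\preceq H^{1/2}\preceq H$. Hence (11) gives
$$\frac{H}{3\sqrt\kappa}\preceq(D+\beta I)^{1/2}\preceq3\sqrt{1+\beta}\,H.$$
The cost of $\mathrm{GN}^{-1/2}$ is therefore at most $9\sqrt{\kappa(1+\beta)}\le9(\sqrt\kappa+\kappa\alpha)$.

*Part 3: One instance for all the lower bounds.* Let $m=\sqrt{d-1}$, $u=(1,\dots,1,0)^\top/m$, and $v=e_d\cos\alpha-u\sin\alpha$. Put
$$H=\kappa I-(\kappa-1)vv^\top.$$
This is $\operatorname{diag}(\kappa,\dots,\kappa,1)$ rotated by $\alpha$ in one plane, so it lies in $\mathcal H(d,\kappa,\alpha)$. Direct computation gives
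$$(H^{-1})_{dd}\ge\cos^2\alpha,\qquad H_{dd}=1+(\kappa-1)\sin^2\alpha,\qquad\kappa\cos^2\alpha\le H_{11}\le\kappa,$$
and
$$(H\mathbf 1)_i\ge\kappa-(\kappa-1)\sin^2\alpha>0\quad(i<d),\qquad(H\mathbf 1)_d\ge1+(\kappa-1)m\sin\alpha\cos\alpha .$$
Thus $\mathbf 1$ is an oscillation pattern, and
$$\chi\ge(H^{-1})_{dd}(H\mathbf 1)_d=\Omega(1+\sqrt d\,\kappa\alpha).$$
Theorem 2 gives the lower bound for Adam. The choice $\alpha=1$ gives the unrestricted case.

For GN, let $P$ be any positive diagonal matrix. Rayleigh quotients give $\lambda_{\max}(P^{-1}H)\ge H_{ii}/P_{ii}$ and $\lambda_{\max}(H^{-1}P)\ge(H^{-1})_{dd}P_{dd}$. For every $i$, the cost of the preconditioner $P^{-1}$ is therefore at least
$$H_{ii}(H^{-1})_{dd}\,P_{dd}/P_{ii}.$$
Taking $i=d$ gives $\Omega(1+\kappa\alpha^2)$ for every $P$. If $P=(D+\beta I)^{1/2}$ with any $\beta\ge0$, then $P_{dd}/P_{11}\ge\sqrt{H_{dd}/\kappa}$. Taking $i=1$ gives a cost of at least $\cos^4\alpha\,\sqrt{\kappa H_{dd}}=\Omega(\sqrt\kappa+\kappa\alpha)$. ∎

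### B.3 Proof of Proposition 7: random initialization

After a sign flip, we may write $H=\begin{pmatrix}a&b\\b&c\end{pmatrix}$ with $b\ge0$. Then
$$K=\frac{\max\{c(a+b),\,a(b+c)\}}{ac-b^2}\le\frac{(a+b)(b+c)}{ac-b^2}.$$
At the point $(x,x+w)$, the gradient is $\big((a+b)x+bw,\ (b+c)x+cw\big)$. Its two entries have the same nonzero sign unless $x$ lies in the closed interval $I_w$ between $-bw/(a+b)$ and $-cw/(b+c)$. This interval has length at most $|w|/K$. While $x\notin I_w$, the step is parallel to $(1,1)$ and leaves $w$ unchanged.

Fix the initial difference $w\ne0$. The step sizes below $|w|/(8N)$ sum to less than $|w|/4$, so together they change the difference by less than $|w|/2$. Convergence therefore requires a visit to $I_w$ while the step size is at least $|w|/(8N)$.

If there are such step sizes, let $h$ be the smallest. All earlier step sizes are multiples of $h$, so the visit requires the initial first coordinate to lie in $I_w+h\mathbb Z$. Within $[-1,1]$, this set has measure at most
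$$\Big(\frac2h+1\Big)\frac{|w|}K\le\frac{16N+2}K\le\frac{18N}K.$$
Integrating over $w\in[-2,2]$ against the joint density $\frac14$ proves the claim. ∎
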